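# Exact Distributionally Robust Lyapunov Certificates under Stationary Time-Varying Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long, Cortés and Atanasov learn a controller and a Lyapunov function from a Wasserstein conditional value-at-risk inequality. Their condition is only shown to be sufficient, treats a parameter that is constant in time, and, for trained networks, excludes a ball around the equilibrium. We remove these three restrictions for twice continuously differentiable systems that are affine in the parameter, on a compact domain. The parameter may be any stationary process whose marginal lies in a 1-Wasserstein ball around the samples. We impose the inequality on the logarithm of the Lyapunov function, and prove that it has a strict solution at level $\epsilon$ if and only if the worst-case probability of losing robust asymptotic stability is less than $\epsilon$. Convergence is then exponential for as long as the state remains in the domain. Robustness refers to small perturbations of the vector field and the domain. If the linearization is irreducible, uniform exponential stability of the unperturbed system near the domain is also equivalent. Zero training loss on a sufficiently dense finite set of states certifies the equilibrium itself, and tanh networks with zero loss exist whenever some $C^2$ controller meets the specification.

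**Index Terms.** Converse Lyapunov theorems, distributionally robust optimization, learning for control, stationary processes.

## I. Introduction

A controller designed from a few measurements of a physical parameter must work for values that were never measured. Long, Cortés and Atanasov [1] address this by training a controller together with a Lyapunov function, and asking the function to decrease with probability $1-\epsilon$ under every distribution in a Wasserstein ball. They replace this chance constraint by a conditional value-at-risk (CVaR) inequality. Their main result [1, Prop. VI.5] states that, for $\epsilon\le 1/N$ with $N$ parameter samples, zero loss on a dense set of states gives stabilization to a small ball with high probability.

That result leaves three questions. The parameter is drawn once and then frozen, and [1, Remark V.5] identifies variation in time as the harder setting. The certificate says nothing inside the small ball. Finally, CVaR enters as a conservative approximation, so it is not known what infeasibility says about the system.

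We answer these questions together. CVaR bounds time averages of a stationary process simultaneously over all horizons, so it protects against much more than a frozen parameter. Our main finding is that, against this larger class of uncertainty, it loses nothing. Our **contributions** are as follows.

- We show that the CVaR inequality guarantees decay under every stationary parameter process with marginal in the ball. No independence, ergodicity or bound on the rate of variation is needed, and Lipschitz dynamics suffice (Proposition V.2).
- For $C^2$ dynamics on a compact domain, we prove that the strict inequality for $\log V$ is necessary and sufficient for robust asymptotic stability with worst-case failure probability below $\epsilon$ (Theorem V.8).
- In the same setting we give a learning formulation that is sound and complete for every $\epsilon\in(0,1)$ and excludes no ball (Theorem VI.1).
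- We show that the pointwise loss proposed in [1] can vanish while a stationary process with marginal in the ball destabilizes the system with probability one (Section VII).

Necessity refers to the class of stationary processes. For frozen parameters alone, the certificate is sufficient but not necessary.

## II. Related Work

**Neural Lyapunov Certificates.** Joint training of controllers and certificates was developed in [3]. The passage from finitely many states to a domain, outside a small ball, appears in [4]. Liu [5] proves universal approximation up to the equilibrium for systems without uncertainty, using a power of $\|x\|$ multiplied by exponentials of networks. Our architecture is a variant of that form. The distributionally robust formulation is due to [1], [2].

**Distributionally Robust Optimization.** Our risk functional combines the CVaR formula of [6] with the Wasserstein dual of [7], as in [8]. Exact reformulations of static Wasserstein chance constraints are given in [9], [10]. They decide whether a given constraint holds with a given probability, whereas we ask whether stability implies the existence of a certificate. Gim, Yang and Kim [11] let the disturbance law change in continuous time, and study discounted values rather than stability of an equilibrium.

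**Random Parameters and Converse Theorems.** Averaging the logarithmic derivative of a Lyapunov function along an ergodic process is classical [12, Ch. 1], [13], [14], and gives sufficient conditions for almost sure stability. The link between maximal averages and tail means goes back to [15], [16]. Converse theorems are known for arbitrary disturbances [17], [18], average dwell-time switching [19], and discrete-time systems with independent noise [20]. We use the smoothing strategy familiar from [17], [18], and a standard device for joining products of irreducible matrices [21], [22]. We know of no earlier converse theorem that recovers the failure probability of a nonlinear system from a constraint on the marginal law alone.

## III. Background

### A. Notation

We use Euclidean and spectral norms, and write $\operatorname{sr}$ for the spectral radius. Let $[N]=\{1,\dots,N\}$, $(t)_+=\max(t,0)$ and $\langle\xi\rangle=1+\|\xi\|$. The closed ball of radius $\delta$ about the origin is $\overline B_\delta$. For $\mathcal X\subset\mathbb R^n$, put $\mathcal X_\delta=\mathcal X\setminus\overline B_\delta$ and $\mathcal X^\sigma=\mathcal X+\overline B_\sigma$.

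### B. The Wasserstein CVaR Condition

Consider
$$\dot x=F(x,\xi):=f(x,\pi(x))+W(x,\pi(x))\,\xi, \tag{1}$$
where $f(0,0)=0$, $W(0,0)=0$ and $\pi(0)=0$. The domain $\mathcal X\subset\mathbb R^n$ is compact and has the origin in its interior. The parameter lies in a closed set $\Xi\subseteq\mathbb R^k$, which may be compact, as in [1], or unbounded.

Samples $\xi_1,\dots,\xi_N\in\Xi$ have empirical law $\mathbb P_N$. For $r>0$, let $\mathcal M_N^r$ be the set of laws on $\Xi$ within 1-Wasserstein distance $r$ of $\mathbb P_N$. For $\epsilon\in(0,1)$, define
$$\mathrm{CVaR}_N(h)=\min_{\alpha\in\mathbb R}\Big\{\alpha+\frac1{N\epsilon}\sum_{i=1}^N(h(\xi_i)-\alpha)_+\Big\}. \tag{2}$$
This equals $\max_i h(\xi_i)$ when $\epsilon\le1/N$. With $\dot V=\nabla V^\top F$, the condition of [1, Prop. V.6] on a set $D$ is
$$\frac r\epsilon\sup_{x\in D}\|W^\top\nabla V\|+\mathrm{CVaR}_N\Big(\sup_{x\in D}\big[\dot V(x,\cdot)+\gamma\|x\|\big]\Big)\le0 . \tag{3}$$
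The learning result of [1] takes $D=\mathcal X_\delta$. The ball cannot be removed from (3). Indeed, if $V$ is $C^1$ and minimal at the origin and $F$ is locally Lipschitz, then $\dot V=o(\|x\|)$, so $\dot V+\gamma\|x\|>0$ at small nonzero states.

### C. Two Classical Tools

The maximal ergodic inequality [16] states that a stationary sequence of nonnegative integrable random variables satisfies
$$\Pr\Big(\sup_{l\ge1}\frac{Y_1+\dots+Y_l}{l}>\tau\Big)\le\frac{\mathbb EY_1}{\tau},\qquad \tau>0. \tag{4}$$
We also use that tanh networks with one hidden layer approximate any $C^1$ function on Euclidean space, together with its first derivatives, uniformly on compact sets [23, Thm. 4.1].

## IV. Problem Formulation

**Assumption 1 (Smoothness).** The maps $f$ and $W$ are $C^2$ on $\mathbb R^n\times\mathbb R^m$. A controller is a $C^2$ map $\pi:\mathbb R^n\to\mathbb R^m$ with $\pi(0)=0$.

This assumption is in force unless stated otherwise. Put $A(\xi)=D_xF(0,\xi)$. The linearization is *irreducible* if the matrices $A(\xi)$, $\xi\in\Xi$, have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.

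A *signal* is an element of $L^1_{\rm loc}([0,\infty);\Xi)$. A random signal is *stationary* if its law is invariant under time shifts. Its *marginal* is $\mathbb P(E)=\mathbb E\int_0^1\mathbf 1_E(\xi(t))\,dt$, and it is *admissible* if $\mathbb P\in\mathcal M_N^r$. Admissible processes include the frozen random parameters of [1], stationary Markov switching, and periodic signals with a uniformly random phase, whenever the marginal lies in the ball.

The *risk* of a property of signals is the supremum, over admissible processes, of the outer probability that the property fails.

Given a signal and $\sigma\ge0$, a *$\sigma$-solution in $D$* is a locally absolutely continuous curve $x:[0,T]\to D$ or $x:[0,\infty)\to D$ such that
$$\|\dot x-F(x,\xi(t))\|\le\sigma\langle\xi(t)\rangle\|x\|\quad\text{a.e.} \tag{5}$$
A *solution* is a $0$-solution. By Gronwall's inequality, a $\sigma$-solution in a bounded set is either identically zero or never zero.

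A signal is *$\sigma$-stable* if its $\sigma$-solutions in $\mathcal X^\sigma$ have two properties:

1. For every $\varrho>0$ there is $\varrho'>0$ such that those starting in $\overline B_{\varrho'}$ stay in $\overline B_\varrho$.
2. Those defined on $[0,\infty)$ converge to the origin.

We also consider the estimate
$$\|x(t)\|\le Ce^{-\gamma t}\|x(0)\|\quad\text{for all }t\text{ in the interval of definition}. \tag{6}$$

**Definition IV.1 (Stability at level $\epsilon$).** At level $\epsilon$, the closed loop is

- *robustly asymptotically stable* if, for some $\sigma>0$, $\sigma$-stability has risk less than $\epsilon$;
- *robustly exponentially stable* if, for some $\sigma,C,\gamma>0$, the property "all $\sigma$-solutions in $\mathcal X^\sigma$ satisfy (6)" has risk less than $\epsilon$;
- *exponentially stable* if, for some $\sigma,C,\gamma>0$, the property "all solutions in $\mathcal X^\sigma$ satisfy (6)" has risk less than $\epsilon$.

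The first notion is purely qualitative: it involves no rate and no uniformity over signals. We do not assume that $\mathcal X$ is invariant, so solutions are considered while they remain in the stated set.

**Problem 1 (Exact certification and learning).** Find a Lyapunov inequality that is solvable exactly when the closed loop is robustly asymptotically stable at level $\epsilon$. Find a loss on finitely many states that certifies this inequality and can be made zero whenever some controller achieves that level.

## V. Exact Distributionally Robust Stability Formulation

### A. Distributionally Robust Growth Constraint

For $p\ge0$, let $\mathcal G_p$ consist of the functions
$$g(\xi)=\min_{i\in[N]}\big(\beta_i+\lambda\|\xi-\xi_i\|\big),\qquad \beta_i,\lambda\ge0,\quad \lambda r+\frac1N\sum_i\beta_i\le p. \tag{7}$$
For a Lipschitz function $h$ on $\Xi$, define
$$\mathcal R_\epsilon(h)=\inf\big\{\alpha+p/\epsilon:\ \alpha\in\mathbb R,\ p\ge0,\ g\in\mathcal G_p,\ h\le\alpha+g\text{ on }\Xi\big\}. \tag{8}$$
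This is the usual dual expression for worst-case CVaR, although our proofs use only (8). Put $\Theta=1+\max_i\|\xi_i\|+r/\epsilon$.

**Lemma V.1 (Properties of the risk functional).**

(i) If $g\in\mathcal G_p$ and $\mathbb P\in\mathcal M_N^r$, then $\int g\,d\mathbb P\le p$.

(ii) If $h'\le h+\kappa\langle\cdot\rangle$ with $\kappa\ge0$, then $\mathcal R_\epsilon(h')\le\mathcal R_\epsilon(h)+\kappa\Theta$.

(iii) If $h(\xi)=\sup_z(a(z)+b(z)^\top\xi)$ with $a,b$ bounded, then
$$\mathcal R_\epsilon(h)\le\frac r\epsilon\sup_z\|b(z)\|+\mathrm{CVaR}_N(h), \tag{9}$$
with equality when $\Xi=\mathbb R^k$.

*Proof.* For (i), $g$ is $\lambda$-Lipschitz and $g(\xi_i)\le\beta_i$.

For (ii), replace $\alpha$ by $\alpha+\kappa(1+\max_i\|\xi_i\|)$ and $\lambda$ by $\lambda+\kappa$.

For (iii), take $\lambda=\sup\|b\|$ and $\beta_i=(h(\xi_i)-\alpha)_+$, and minimize over $\alpha$. Conversely, every feasible choice has $\beta_i\ge(h(\xi_i)-\alpha)_+$. If $\Xi=\mathbb R^k$, letting $\xi\to\infty$ in the direction $b(z)$ also gives $\lambda\ge\|b(z)\|$. ∎

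**Proposition V.2 (Decay at all times).** If $h$ is Lipschitz and $\mathcal R_\epsilon(h)<-\gamma$, then the property
$$\int_0^th(\xi(s))\,ds\le-\gamma t\qquad\text{for all }t\ge0 \tag{10}$$
has risk less than $\epsilon$.

*Proof.* Choose $\alpha$, $p$ and $g\in\mathcal G_p$ with $h\le\alpha+g$ and $\tau:=-\gamma-\alpha>p/\epsilon$. For an admissible process, the averages of $g(\xi(\cdot))$ over consecutive intervals of length $2^{-j}$ form a stationary sequence. Its mean is at most $p$ by Lemma V.1(i).

Apply (4) to this sequence. The events in (4) increase with $j$, and the integral is continuous in its upper limit. Therefore
$$\Pr\Big(\sup_{t>0}\frac1t\int_0^tg(\xi(s))\,ds>\tau\Big)\le\frac p\tau<\epsilon. \tag{11}$$
Outside this event, (10) holds. The bound $p/\tau$ does not depend on the process. ∎

For a frozen parameter, (10) says $h(\xi)\le-\gamma$, which is a chance constraint of the kind used in [1].

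**Remark V.3 (Consequence for the original condition).** Let $F$ be only locally Lipschitz, and suppose a $C^1$ function $V$ satisfies (3) on $\mathcal X_\delta$. By (9), the function $h=\sup_{x\in\mathcal X_\delta}\dot V(x,\cdot)$ has $\mathcal R_\epsilon(h)\le-\gamma\delta$. Hence, for any $\gamma'<\gamma\delta$ and with risk less than $\epsilon$, all solutions in $\mathcal X_\delta$ satisfy $V(x(t))\le V(x(0))-\gamma't$. Thus (3) already forces solutions that remain in $\mathcal X$ to reach $\overline B_\delta$ under stationary time-varying uncertainty. •

### B. Certificates up to the Equilibrium

Let $\zeta(x)=(\|x\|,x/\|x\|)$, and let
$$\mathcal Z=\{(s,\omega):s\ge0,\ \|\omega\|=1,\ s\omega\in\mathcal X\}.$$
This compact set is the closure of $\zeta(\mathcal X\setminus\{0\})$. For $z=(s,\omega)\in\mathbb R^{1+n}$, define
$$G(z,\xi)=\int_0^1D_xF(ts\omega,\xi)\,\omega\,dt,\qquad q=\omega^\top G,\qquad H=(sq,\;G-q\omega).$$
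These maps are $C^1$ in $z$ and affine in $\xi$, and $sG=F(s\omega,\xi)$. Along a nonzero solution, $z=\zeta(x)$ satisfies $\dot z=H(z,\xi)$ and $\frac d{dt}\log\|x\|=q(z,\xi)$.

For $\phi\in C^1(\mathbb R^{1+n})$, set
$$V(x)=\|x\|\,e^{\phi(\zeta(x))},\qquad V(0)=0. \tag{12}$$
At $z=\zeta(x)$ we have
$$\dot V/V=q(z,\xi)+\nabla\phi(z)^\top H(z,\xi)=:a(z)+b(z)^\top\xi, \tag{13}$$
where $a$ and $b$ are continuous on $\mathbb R^{1+n}$. Define
$$h_\phi(\xi)=\max_{z\in\mathcal Z}\big(a(z)+b(z)^\top\xi\big)=\sup_{x\in\mathcal X\setminus\{0\}}\frac{\dot V(x,\xi)}{V(x)} .$$
A *certificate at level $\epsilon$* is a function $\phi$ with $\mathcal R_\epsilon(h_\phi)<0$. When $\Xi=\mathbb R^k$, this is the strict form of (3) for $\log V$ on $\mathcal X\setminus\{0\}$, without the term $\gamma\|x\|$.

### C. Construction of a Certificate from Stability

The construction has four steps. We first convert the risk bound into a function $g$ whose integral is large along every destabilizing signal. We then use $g$ to bound the growth of the linearization, and next the growth of the nonlinear system. The last step turns this bound into a smooth certificate.

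A *word* is an element $w\in L^1([0,T_w];\Xi)$ with $T_w>0$. Restrictions of signals to compact intervals are regarded as words. For a phase $s\in[0,T_w)$, let $w^s$ be the periodic signal $t\mapsto w((s+t)\bmod T_w)$.

**Lemma V.4 (Dual bound on failure).** Suppose a property has risk less than $p\in(0,1)$. Then there is $g\in\mathcal G_p$ such that
$$\int_0^{T_w}g(w(t))\,dt\ge\tau$$
whenever $w^s$ fails the property for all $s$ in a Borel set of measure $\tau$.

*Proof.* For such a word with $\tau>0$, and any Borel labeling $\iota:[0,T_w]\to[N]$, form the vector
$$v=\frac1\tau\Big(|\{\iota=1\}|,\dots,|\{\iota=N\}|,\ \int_0^{T_w}\|w(t)-\xi_{\iota(t)}\|\,dt\Big)\in\mathbb R^{N+1}.$$
If there are no such words, take $g=0$. Otherwise let $\mathcal K$ be the convex hull of these vectors, and put $v^\circ=p^{-1}(1/N,\dots,1/N,r)$.

We claim that no point of $\mathcal K$ is componentwise at most $v^\circ$. Suppose a finite convex combination satisfies $\sum_j\vartheta_jv_j\le v^\circ$. Define a process as follows.

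- With probability $p\vartheta_jT_{w_j}/\tau_j$, it equals $w_j^s$ with $s$ uniform.
- With probability $1/N-p\sum_j\vartheta_jv_{j,i}$, it is the constant $\xi_i$.

These probabilities are nonnegative. They sum to one because $\sum_{i\le N}v_{j,i}=T_{w_j}/\tau_j$. The process is stationary. Pairing each value with the sample given by its label couples the marginal to $\mathbb P_N$, at cost $p\sum_j\vartheta_jv_{j,N+1}\le r$. The process is therefore admissible. It fails with probability at least $\sum_jp\vartheta_j=p$, a contradiction.

Now separate $\mathcal K$ from the convex set $v^\circ-\mathbb R_{\ge0}^{N+1}$. This gives a nonzero vector $(\beta,\lambda)\ge0$ with $(\beta,\lambda)^\top v\ge(\beta,\lambda)^\top v^\circ$ on $\mathcal K$. Since $r>0$, we can normalize the right side to one. The corresponding function (7) belongs to $\mathcal G_p$. Choosing $\iota(t)$ to attain the minimum in $g(w(t))$ gives the conclusion. ∎

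For the next two lemmas, assume one of the following.

- **Case A.** The closed loop is robustly asymptotically stable at level $\epsilon$.
- **Case B.** It is exponentially stable at level $\epsilon$, and the linearization is irreducible.

Fix the corresponding property and constants from Definition IV.1. Choose $p$ strictly between its risk and $\epsilon$, take $g$ from Lemma V.4, and put
$$J(w)=\int_0^{T_w}\big(g(w(t))-1\big)\,dt .$$
Then $J$ is additive under concatenation, $J(w)\ge-T_w$, and $J(w)\ge0$ if every phase of $w$ fails. Since $p<1$, some sample has $g(\xi_i)<1$.

Because $F$ is affine in $\xi$, for each $\kappa'>0$ there is a ball $\overline B_\delta\subset\mathcal X$ on which
$$\|F(x,\xi)-A(\xi)x\|\le\kappa'\langle\xi\rangle\|x\|\qquad\text{for all }\xi. \tag{14}$$

**Lemma V.5 (Growth of the linearization).** There are $\mu>0$ and $K_1\ge0$ such that, for every word $w$, the transition matrix $\Phi$ of $\dot y=A(w(t))y$ over $[0,T_w]$ satisfies
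$$\log\|\Phi\|\le K_1+\mu J(w).$$

*Proof.* Put $(\eta,\nu)=(\sigma/3,\sigma/6)$ in Case A and $(\eta,\nu)=(0,\gamma/2)$ in Case B. A *linear word* is a word $w$ together with a measurable matrix function $\tilde A$ such that $\|\tilde A(t)-A(w(t))\|\le\eta\langle w(t)\rangle$. Let $\Phi$ be the transition matrix of $\tilde A$ over $[0,T_w]$. We prove the bound for all linear words.

*Step 1: if $\operatorname{sr}(\Phi)\ge e^{-\nu T_w}$, then $J(w)\ge0$.* It suffices to show that every phase fails. Note that the monodromy matrices at different phases are similar.

In Case A, the periodic system $\dot y=(\tilde A+\frac\sigma3I)y$ has a monodromy matrix with spectral radius greater than one. It thus has an unbounded solution from every phase. By (14) with $\kappa'=\sigma/3$, arbitrarily small multiples of this solution are $\sigma$-solutions until they reach a fixed sphere inside $\mathcal X$. This violates $\sigma$-stability.

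In Case B, suppose the property held for $w^s$. Differentiating the flow at the initial state $0$ shows that (6) holds for the linearization. Hence $\operatorname{sr}(\Phi)\le e^{-\gamma T_w}<e^{-\nu T_w}$, a contradiction.

*Step 2: joining words.* The transition matrices of linear words are closed under multiplication, so their linear span $\mathcal A$ is an algebra. It contains $e^{tB}$ for all $t>0$ whenever $\|B-A(\xi)\|\le\eta\langle\xi\rangle$ for some $\xi\in\Xi$. Being a closed subspace, it contains $I$ and every such $B$. In Case A it is therefore the full matrix algebra. In both cases, $\mathcal Av=\mathbb R^n$ for every $v\ne0$.

Fix finitely many linear words, called connectors, whose transition matrices $C_j$ span $\mathcal A$. For nonzero $\Phi,\Psi\in\mathcal A$, the preceding fact gives $\max_j\|\Psi C_j\Phi\|>0$.

We also have $\max_j|\operatorname{tr}(C_j\Phi)|>0$. Otherwise, for every $E\in\mathcal A$, all positive powers of $E\Phi$ would have zero trace, so $E\Phi$ would be nilpotent. But we can choose $v$ with $\Phi v\neq0$, and then $E\in\mathcal A$ with $E\Phi v=v$.

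Homogeneity, compactness and $\operatorname{sr}\ge|\operatorname{tr}|/n$ now give $K_0\ge0$ such that, on $\mathcal A$,
$$\max_j\|\Psi C_j\Phi\|\ge e^{-K_0}\|\Psi\|\|\Phi\|,\qquad \max_j\operatorname{sr}(C_j\Phi)\ge e^{-K_0}\|\Phi\|.$$
By induction, for any $l$ linear words we can choose connectors so that
$$\operatorname{sr}(C_{j_l}\Phi_l\cdots C_{j_1}\Phi_1)\ge e^{-lK_0}\prod_{i=1}^l\|\Phi_i\|. \tag{15}$$

*Step 3: separation.* Let $K\ge K_0$ be an upper bound for $J$ on the connectors. Assign to each linear word the point
$$(u,v)=\big(\log\|\Phi\|+\nu T_w-K,\ \ J(w)+K\big)\in\mathbb R^2.$$
Suppose a finite sum of these points, with repetitions allowed, has $\sum u_i\ge0$. By (15), the joined word satisfies the hypothesis of Step 1. Its value of $J$ is at most $\sum v_i$, so $\sum v_i\ge0$.

Thus no finite sum lies in the open quadrant $\{u>0,\ v<0\}$. Approximating weights by rationals shows that no convex combination does either. Separation gives $\mu_0,\mu_1\ge0$, not both zero, with $\mu_1u\le\mu_0v$ at all the points.

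A long constant word at a sample with $g(\xi_i)<1$ has $v<0$. Hence $\mu_1>0$, and we may take $\mu_1=1$. Since $-T_w\le J(w)$,
$$\log\|\Phi\|\le(1+\mu_0)K+\mu_0J(w)-\nu T_w\le(1+\mu_0)K+(\mu_0+\nu)J(w).$$
Take $K_1=(1+\mu_0)K$ and $\mu=\mu_0+\nu$. ∎

**Lemma V.6 (Growth of the nonlinear system).** Let $\kappa>0$ and $\ell=\mu(g-1)+\kappa\langle\cdot\rangle$. There is $K_3\ge0$ such that, for every signal, every nonzero solution in $\mathcal X^{\sigma/2}$ satisfies
$$\log\frac{\|x(T)\|}{\|x(0)\|}\le K_3+\int_0^T\ell(\xi(t))\,dt. \tag{16}$$

*Proof.* Write $J[t',t'']$ for $J(\xi|_{[t',t'']})$, with value zero if $t'=t''$. Let $R=\max_{\mathcal X^\sigma}\|x\|$, and choose $L$ with $\|D_xF\|\le L\langle\xi\rangle$ on $\overline B_R$.

*Step 1: near the origin.* Choose $\delta$ from (14) with $\kappa'=\kappa e^{-K_1}$. Suppose the solution stays in $\overline B_\delta$ on $[t',t'']$, and put $y(t)=\|x(t)\|e^{-\mu J[t',t]}$. Variation of constants and Lemma V.5 give
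$$y(t)\le e^{K_1}y(t')+\int_{t'}^t\kappa\langle\xi(s)\rangle y(s)\,ds.$$
By Gronwall's inequality,
$$\log\frac{\|x(t'')\|}{\|x(t')\|}\le K_1+\int_{t'}^{t''}\ell(\xi)\,dt. \tag{17}$$

*Step 2: away from the origin.* We show that there is $K_2\ge0$, independent of the signal and the solution, such that
$$\int_{t_1}^{t_2}\ell(\xi)\,dt\ge-K_2\quad\text{whenever }t_1\le t_2,\ \|x(t_1)\|\ge\delta,\ \|x(t_2)\|\ge\delta. \tag{18}$$

In Case B, choose $\tau_0>0$ with $Ce^{-\gamma\tau_0}R<\delta$. Restarting the solution at any time in $[t_1,t_2-\tau_0]$ violates (6) at time $t_2$. The corresponding phases of $\xi|_{[t_1,t_2]}$ fail, so Lemma V.4 gives $J[t_1,t_2]\ge-\tau_0$. This bound is trivial if $t_2-t_1\le\tau_0$. Thus (18) holds with $K_2=\mu\tau_0$.

In Case A, put $Y=\{x\in\mathcal X^{\sigma/2}:\|x\|\ge\delta\}$. Choose $d\in(0,\sigma/2]$ with $(1+L)d\le\sigma(\delta e^{-L}-d)$. We first claim that
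$$J[t',t'']\ge-1\quad\text{if }t'\le t'',\ \ x(t'),x(t'')\in Y,\ \ \|x(t'')-x(t')\|\le d. \tag{19}$$
If $\int_{t'}^{t''}\langle\xi\rangle\,dt<1$, then $t''-t'<1$ and the claim is immediate. Otherwise define
$$\chi(t)=\Big(1-\int_{t'}^t\langle\xi\rangle\,ds\Big)_+,\qquad \tilde x(t)=x(t)+\chi(t)\big(x(t'')-x(t')\big).$$
Then $\tilde x$ lies in $\mathcal X^\sigma$, and $\tilde x(t')=\tilde x(t'')\ne0$. Where $\chi=0$, it equals $x$. Where $\chi>0$, we have $\|x\|\ge\delta e^{-L}$, and so
$$\|\dot{\tilde x}-F(\tilde x,\xi)\|\le(1+L)d\langle\xi\rangle\le\sigma\langle\xi\rangle\|\tilde x\|.$$
The periodic extension of $\tilde x$ is a $\sigma$-solution that does not converge to the origin. Every phase of $\xi|_{[t',t'']}$ therefore fails. Hence $J[t',t'']\ge0$, which proves (19).

Now cover $Y$ by $M_0$ closed subsets of diameter at most $d$, called cells. Start with $t'=t_1$. Choose a cell containing $x(t')$, and let $t''$ be the last time in $[t',t_2]$ at which $x$ is in that cell. By (19), the integral of $\ell$ over $[t',t'']$ is at least $-\mu$.

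If $t_2\le t''+1$, the remaining interval contributes at least $-\mu$, and we stop. Otherwise let $t'''$ be the first time in $[t''+1,t_2]$ with $\|x\|\ge\delta$. The interval $[t'',t''+1]$ contributes at least $-\mu$. If $t'''>t''+1$, the solution stays in $\overline B_\delta$ on $[t''+1,t''']$ and ends on its boundary. By (17), this interval contributes at least $-K_1$.

Repeat the procedure from $t'''$. No cell is chosen twice, so (18) holds with $K_2=M_0(2\mu+K_1)$.

*Step 3: conclusion.* If the solution stays in $\overline B_\delta$, use (17). Otherwise let $t_1$ and $t_2$ be the first and last times in $[0,T]$ with $\|x\|\ge\delta$. Apply (17) on $[0,t_1]$ and $[t_2,T]$ when these are nondegenerate. On $[t_1,t_2]$, the logarithmic growth is at most $\log(R/\delta)$, and (18) applies. This proves (16) with $K_3=2K_1+K_2+\log(R/\delta)$. ∎

**Lemma V.7 (Smoothing).** Let $\ell$ be Lipschitz, and suppose (16) holds for all signals and all nonzero solutions in $\mathcal X^{\sigma/2}$. For every $\kappa>0$ there is $\phi\in C^\infty(\mathbb R^{1+n})$ with $h_\phi\le\ell+2\kappa\langle\cdot\rangle$.

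*Proof.* Multiply $q$ and $H$ by a smooth compactly supported function of $z$ that equals one within distance one of $\mathcal Z$. Choose $L>0$ so that $L\langle\xi\rangle$ bounds $|q|$, $\|H\|$, their Lipschitz constants in $z$, and $|\ell(\xi)|$.

Define the *length* of a word by $|w|=\int_0^{T_w}\langle w\rangle\,dt$. Let $z(\cdot)$ solve $\dot z=H(z,w)$ from $z_0$. For $\Lambda>0$, set
$$I(z_0,w)=\int_0^{T_w}\Big[q(z,w)-\ell(w)-\big(\kappa+\Lambda\operatorname{dist}(z,\mathcal Z)\big)\langle w\rangle\Big]dt .$$
Put $\tau=(K_3+1)/\kappa$. We claim that, for large $\Lambda$,
$$I(z_0,w)\le0\qquad\text{for all }z_0\text{ and all }w\text{ with }|w|=\tau. \tag{20}$$

First suppose $z(\cdot)$ stays within a small distance $\varrho$ of $\mathcal Z$. Choose $x_0\in\mathcal X\setminus\{0\}$ with $\|\zeta(x_0)-z_0\|\le2\varrho$, and let $\tilde z$ be the trajectory from $\zeta(x_0)$. Gronwall's inequality gives $\|\tilde z-z\|\le2\varrho e^{L\tau}$.

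For $\varrho$ small enough, independently of $z_0$ and $w$, the cutoff equals one along $\tilde z$. By uniqueness, $\tilde z=\zeta(x)$ for the solution $x$ from $x_0$. After decreasing $\varrho$, this solution stays in $\mathcal X^{\sigma/2}$, and $2\varrho e^{L\tau}L\tau\le1$. Then (16) gives
$$\int q(z,w)\,dt\le1+\int q(\tilde z,w)\,dt\le1+K_3+\int\ell(w)\,dt.$$
Hence $I(z_0,w)\le1+K_3-\kappa\tau=0$. Fix this $\varrho$.

Otherwise the distance from $\mathcal Z$ exceeds $\varrho$ at some time. Since $\|\dot z\|\le L\langle w\rangle$, it is at least $\varrho/2$ on a subword of length at least $\tau'=\min\{\tau,\varrho/(2L)\}$. Thus $I\le2L\tau-\Lambda\varrho\tau'/2$, which is negative for large $\Lambda$. This proves (20).

Define $\psi(z_0)=\sup_wI(z_0,w)$, allowing the empty word with value zero. Every word is an initial word of length less than $\tau$ followed by words of length $\tau$. By (20), the supremum can be restricted to $|w|\le\tau$. It follows that $\psi$ is finite and Lipschitz, with constant $L_\psi=(L+\Lambda)\tau e^{L\tau}$.

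Concatenation gives $\psi(z_0)\ge I(z_0,w)+\psi(z(T_w))$. Apply this to a constant word and let its duration tend to zero. At every point where $\psi$ is differentiable, hence almost everywhere, and for all $\xi\in\Xi$, we obtain
$$q(z,\xi)+\nabla\psi(z)^\top H(z,\xi)\le\ell(\xi)+\big(\kappa+\Lambda\operatorname{dist}(z,\mathcal Z)\big)\langle\xi\rangle .$$
Let $\phi$ be the convolution of $\psi$ with a smooth probability density supported in a ball of radius $\varrho'$. Averaging the last inequality gives, on $\mathcal Z$,
$$q+\nabla\phi^\top H\le\ell+\big(\kappa+(\Lambda+L+LL_\psi)\varrho'\big)\langle\cdot\rangle .$$
A sufficiently small $\varrho'$ completes the proof. ∎

### D. Distributionally Robust Stability Characterization

**Theorem V.8 (Exactness of the CVaR certificate).** Let Assumption 1 hold, with $\mathcal X$ compact, $0\in\operatorname{int}\mathcal X$, $\Xi$ closed and $r>0$. For every controller and every $\epsilon\in(0,1)$, the following are equivalent.

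(a) There is $\phi\in C^1(\mathbb R^{1+n})$ with $\mathcal R_\epsilon(h_\phi)<0$.

(b) The closed loop is robustly exponentially stable at level $\epsilon$.

(c) The closed loop is robustly asymptotically stable at level $\epsilon$.

If the linearization is irreducible, they are also equivalent to:

(d) The closed loop is exponentially stable at level $\epsilon$.

*Proof.* Assume (a), and choose $\gamma,\kappa>0$ with $\mathcal R_\epsilon(h_\phi)+\kappa\Theta<-\gamma$. As $\sigma\downarrow0$, the set $\zeta(\mathcal X^\sigma\setminus\{0\})$ lies in arbitrarily small neighborhoods of $\mathcal Z$, because the origin is interior to $\mathcal X$. The functions $a,b$ are continuous, and $\|x\|\,\|\nabla\log V(x)\|$ is bounded on $\mathcal X^1\setminus\{0\}$. For small $\sigma$, (5) and (13) therefore give
$$\frac d{dt}\log V(x)\le h_\phi(\xi)+\kappa\langle\xi\rangle$$
along every nonzero $\sigma$-solution in $\mathcal X^\sigma$.

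By Lemma V.1(ii) and Proposition V.2, with risk less than $\epsilon$ all these solutions satisfy $V(x(t))\le e^{-\gamma t}V(x(0))$. Since $V(x)/\|x\|$ lies between two positive constants on $\mathcal X^1\setminus\{0\}$, (b) follows. Clearly (b) implies both (c) and (d).

Now assume (c), or assume (d) with irreducibility. Lemmas V.4 and V.5 give $p<\epsilon$, $g\in\mathcal G_p$ and $\mu>0$. Choose $\kappa>0$ with $3\kappa\Theta<\mu(1-p/\epsilon)$. Lemmas V.6 and V.7 give a smooth $\phi$ with
$$h_\phi\le-\mu+\mu g+3\kappa\langle\cdot\rangle .$$
Since $\mu g\in\mathcal G_{\mu p}$, Lemma V.1(ii) yields
$$\mathcal R_\epsilon(h_\phi)\le-\mu+\mu p/\epsilon+3\kappa\Theta<0 .$$
This is (a). ∎

In particular, the certificates determine the failure probability itself. With the convention $\inf\emptyset=1$,
$$\inf\{\epsilon\in(0,1):\text{a certificate at level }\epsilon\text{ exists}\}=\lim_{\sigma\downarrow0}\operatorname{risk}(\sigma\text{-stability}).$$

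## VI. Distributionally Robust Controller Learning

### A. Model Architecture and Loss Function

Let $\phi_{\theta_1}:\mathbb R^{1+n}\to\mathbb R$ and $\varphi_{\theta_2}:\mathbb R^n\to\mathbb R^m$ be tanh networks. For $\theta=(\theta_1,\theta_2)$, set
$$V_\theta(x)=\|x\|e^{\phi_{\theta_1}(\zeta(x))},\qquad \pi_\theta(x)=\varphi_{\theta_2}(x)-\varphi_{\theta_2}(0).$$
The corresponding functions $a,b$ in (13) are $C^1$. Let $L_\theta$ be a Lipschitz constant for both on $\mathcal Z$.

Training states $x_1,\dots,x_M\in\mathcal X\setminus\{0\}$ are *$c$-dense* if every point of $\mathcal Z$ is within distance $c$ of some $\zeta(x_l)$. Since $\mathcal Z$ is a bounded subset of $[0,\infty)\times S^{n-1}$, such sets exist with $M=O(c^{-n})$ as $c\downarrow0$. This number involves no inner radius $\delta$. For a margin $\gamma>0$, define
$$\hat h_\theta(\xi)=\max_{l\in[M]}\frac{\dot V_\theta(x_l,\xi)}{V_\theta(x_l)},\qquad \mathcal L(\theta)=\big(\mathcal R_\epsilon(\hat h_\theta)+\gamma\big)_+ .$$
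When $\Xi=\mathbb R^k$, Lemma V.1(iii) gives the explicit form
$$\mathcal L(\theta)=\Big(\frac r\epsilon\max_{l\in[M]}\frac{\|W(x_l,\pi_\theta(x_l))^\top\nabla V_\theta(x_l)\|}{V_\theta(x_l)}+\mathrm{CVaR}_N(\hat h_\theta)+\gamma\Big)_+ . \tag{21}$$
For other sets $\Xi$, the right side of (21) is an upper bound on $\mathcal L$, so its vanishing is still sufficient.

### B. Neural Distributionally Robust Lyapunov-Stable Control

**Theorem VI.1 (Sound and complete learning).** Let the assumptions of Theorem V.8 hold, and let $\epsilon\in(0,1)$.

(i) Suppose $\mathcal L(\theta)=0$ on a $c$-dense training set, and $cL_\theta\Theta<\gamma$. Then $\pi_\theta$ is robustly exponentially stabilizing at level $\epsilon$. Moreover, fix $0<\gamma'<\gamma-cL_\theta\Theta$. For every admissible process, with probability greater than $1-\epsilon$, all solutions in $\mathcal X$ satisfy
$$V_\theta(x(t))\le e^{-\gamma't}V_\theta(x(0)). \tag{22}$$
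On the same event, every solution starting in $\{x\in\mathcal X:V_\theta(x)<\min_{\partial\mathcal X}V_\theta\}$ exists for all time, stays in $\mathcal X$, and converges exponentially to the origin.

(ii) Suppose some controller $\pi$ is robustly asymptotically stabilizing at level $\epsilon$. Then there are networks with one hidden layer and a margin $\gamma>0$ such that $\mathcal L(\theta)=0$ on every training set. For these networks, (i) applies to every sufficiently dense training set. If $\pi(\mathcal X)$ lies in the interior of an input constraint set $\mathcal U$, one can also arrange $\pi_\theta(\mathcal X)\subset\mathcal U$.

*Proof.* Let $h_\theta$ be the function $h_\phi$ for $\phi=\phi_{\theta_1}$ and the controller $\pi_\theta$.

(i) Density gives $h_\theta\le\hat h_\theta+cL_\theta\langle\cdot\rangle$. By Lemma V.1(ii),
$$\mathcal R_\epsilon(h_\theta)\le-\gamma+cL_\theta\Theta<-\gamma'.$$
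Theorem V.8 gives the first assertion. Integrating (13) and applying Proposition V.2 gives (22). By (22), a solution starting in the stated sublevel set cannot reach $\partial\mathcal X$. It is therefore defined for all time, and (22) gives its convergence.

(ii) Theorem V.8 provides $\phi$ and $\gamma>0$ with $\mathcal R_\epsilon(h_\phi)\le-2\gamma$. Approximate $\phi$ in $C^1$ on $\mathcal Z$, and $\pi$ in $C^1$ on a closed ball about the origin containing $\mathcal X$, by networks with one hidden layer. Subtracting $\varphi_{\theta_2}(0)$ preserves the approximation, since $\pi(0)=0$.

The formulas for $G$, $q$ and $H$ involve only the controller and its first derivative on this ball. Hence $a$ and $b$ are approximated uniformly on $\mathcal Z$. For accurate enough networks, $h_\theta\le h_\phi+(\gamma/\Theta)\langle\cdot\rangle$, and so $\mathcal R_\epsilon(h_\theta)\le-\gamma$.

Every training set has $\hat h_\theta\le h_\theta$, so the loss vanishes. The constants $L_\theta$ and $\gamma$ do not depend on the training set, so $cL_\theta\Theta<\gamma$ for small $c$. The input constraint follows from uniform approximation and compactness of $\pi(\mathcal X)$. ∎

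Thus the infimum of the levels that neural pairs can certify equals the infimum of the levels at which any $C^2$ controller is robustly asymptotically stabilizing.

**Remark VI.2 (Choice of radius).** Suppose $r$ is chosen, as in [1], [7], so that the ball contains the true marginal with probability at least $1-\bar\epsilon$ over the data. On that event, Theorem VI.1(i) applies to every stationary process with this marginal. No data about temporal correlation are needed. •

## VII. Evaluation

We examine the hypotheses on examples that can be analyzed by hand. In the first three, there is no control input, $\Xi=\mathbb R$, $N=1$ and $\xi_1=0$.

### A. The Pointwise Loss

The closing remark of [1, Sec. VI] proposes to enforce the inequality separately at each state, and leaves the resulting stability properties open. For time-varying parameters, this gives no guarantee.

Fix any $\epsilon\in(0,1)$, let $r=2$ and $K=\frac12+8/\epsilon^2$, and consider
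$$\dot x=\begin{pmatrix}-1&\xi\\ \xi&-K\end{pmatrix}x .$$
For $|\xi|\le r/\epsilon$, the eigenvalues of this symmetric matrix are at most $-\frac12$. With $V=\|x\|^2$, it follows that
$$\frac r\epsilon\|W^\top\nabla V\|+\dot V(x,0)=\max_{|\xi|\le r/\epsilon}\dot V(x,\xi)\le-\|x\|^2 .$$
The pointwise loss of [1] therefore vanishes on $\mathcal X_\delta$ with $\gamma=\delta$.

Now take the signal of period one that equals $10K$ for a duration $1/(5K)$ and zero otherwise, with a uniform phase. It is admissible, because $\mathbb E|\xi|=2$. The monodromy matrix from the start of the pulse is entrywise nonnegative. Lowering both diagonal entries to $-K$ during the pulse shows that its $(1,1)$ entry is at least $e^{-1}e^{-1/5}\cosh2>1$. Its spectral radius exceeds one, so the origin is unstable with probability one.

By Markov's inequality, a frozen parameter gives stability with probability at least $1-\epsilon$. Hence a certificate is not necessary when only frozen parameters are considered.

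### B. Robustness and Irreducibility

Let $r=1$ and $\dot x=\operatorname{diag}(\xi-11,-1)\,x$. Apply the maximal inequality (11) with $g=|\xi|$ and $\tau=10$. With risk at most $1/10$, all solutions satisfy $\|x(t)\|\le e^{-t}\|x(0)\|$.

On the other hand, $H$ vanishes at the points $(0,e_1)$ and $(0,e_2)$ of $\mathcal Z$. Thus every $\phi$ has $h_\phi(\xi)\ge\max\{\xi-11,-1\}$, and $\mathcal R_\epsilon(h_\phi)\ge1/\epsilon-1>0$. No certificate exists at any level. Consequently, neither robustness in (c) nor irreducibility in (d) can be omitted from Theorem V.8.

### C. Stationarity

For $\dot x=(\xi-1)x$, the function $\phi=0$ is a certificate whenever $r<\epsilon$. Let $\xi=0$ on $[0,1)$. Independently on each interval $[2^j,2^{j+1})$, $j\ge0$, let $\xi=3$ with probability $r/3$ and $\xi=0$ otherwise.

The law at each time lies in the ball. Yet almost surely $|x(2^{j+1})|\ge e^{2^j}|x(0)|$ for infinitely many $j$. A constraint on the law at each time therefore cannot replace stationarity.

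### D. Inverted Pendulum

For the pendulum model of [1] with a $C^2$ controller, every $A(\xi)$ has first row $(0,1)$. A common invariant line must be spanned by a vector $(1,\lambda)$, with eigenvalue $\lambda$ for all $\xi$. If $\Xi$ contains two points that differ only in damping, then $\lambda=0$, so all the $A(\xi)$ are singular. If in addition one $A(\xi)$ is invertible, the linearization is irreducible, and all four statements of Theorem V.8 are equivalent.

## VIII. Conclusions

For $C^2$ systems that are affine in the parameter, on a compact domain, the Wasserstein CVaR inequality for $\log V$ characterizes robust stability under stationary uncertainty, including the value of the failure probability. It can be certified from finitely many states without excluding a neighborhood of the equilibrium, and tanh networks can certify every level that a $C^2$ controller attains.

The number of training states remains exponential in the state dimension. The completeness result gives no bound on network width and does not show that gradient descent finds the required weights. The converse also leaves open the optimal decay rate, the largest region of attraction, and the case of dynamics that are only Lipschitz.
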